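# OPTIMAL COMMUNITY DETECTION IN MULTI-LAYER NETWORKS WITH PERSONALIZED DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Personalized edge flipping lets each node of a multi-layer network choose how strongly its links are randomized. Zhen, Xu and Wang (2024) bounded the resulting community detection error by the inverse square root of a signal-to-noise ratio, up to a logarithm. We show that the optimal error is an average of node-specific exponentials. Under balance conditions, we determine the exponents up to constants for any number of layers and for preferences ranging from complete secrecy to full disclosure. The lower bound covers every entrywise mechanism with the same privacy budgets. When privacy noise dominates and each layer is informative, we also find the exact constant. The connectivity and degree parameters are unknown throughout. The results give a necessary and sufficient condition for consistency, and show that a vanishing fraction of public users can reduce the required number of layers by a polynomial factor.

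## 1. Introduction

Social platforms record several kinds of relations among the same users, and pooling these layers can reveal communities that no single layer shows. The records are sensitive, and users disagree about how much they will disclose. A publisher therefore needs to know what one user's privacy choice costs that user, and what it costs everyone else.

Under edge flipping, spectral clustering has polynomial error bounds for one layer (Hehir et al., 2022) and for several (Guo et al., 2023). Exponential rates are known for single-layer block models under central node privacy (Klopp and Zadik, 2026; Marchis et al., 2026). These works protect all nodes equally. Without privacy, sharp exponents are known for assortative models (Zhang and Zhou, 2016; Gao et al., 2018; Chen et al., 2022), and Agterberg et al. (2022) give exponential upper bounds for degree-corrected multi-layer models. The closest work is Zhen, Xu and Wang (2024), hereafter ZXW, who introduced node-specific flipping and proved a polynomial upper bound. We know of no lower bound or exponential upper bound for their model.

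In this paper, we strengthen the main theorem of ZXW in three steps. Theorem 1 gives an exponential bound that is always smaller in order than the square of their rate. Theorem 2 gives matching upper and lower bounds for any number of layers. It contains a cost for learning the layers, which shows that their theorem needs a restriction on the number of layers. Theorem 3 identifies the exact constant in the exponent.

Several ideas are borrowed. Leave-one-out refinement and the reduction of lower bounds to single-node tests follow Zhang and Zhou (2016) and Gao et al. (2018). Deleting diagonal terms from second moments follows Lei and Lin (2023). The cost of learning the layers is analogous to the cost of unknown centers in Gaussian mixtures (Ndaoud, 2022).

Sections 2 and 3 describe the model and the privacy constraint. Section 4 gives the estimators, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

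## 2. Preliminaries

### 2.1 Background of Multi-layer Networks

There are $n$ nodes, $L$ layers and a fixed number $K\ge2$ of communities. Node $i$ has a label $c_i\in[K]$ and a degree parameter $d_i$, normalized so that $0<d_i\le1$. In the degree-corrected multi-layer stochastic block model, the adjacency tensor $\mathcal A$ has symmetric layers. Its entries with $i\le j$ are independent Bernoulli variables with means
$$\mathcal P_{ijl}=d_id_j\mathcal B_{c_ic_jl},\qquad 0\le\mathcal B_{kk'l}=\mathcal B_{k'kl}\le s\le1 .$$
The loss is the Hamming error $\mathrm{Err}(\hat c,c)=\min_\pi n^{-1}\sum_iI(c_i\ne\pi(\hat c_i))$, where $\pi$ ranges over permutations of $[K]$.

### 2.2 Notation

For any array, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry. Its $i$-th *row* is the slice with first index $i$. The *direction* of a nonzero row is the row divided by its norm. The affinity of two discrete laws is $\rho(P,Q)=\sum\sqrt{PQ}$.

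All parameters except $K$ and a constant $\kappa\in(0,1)$ may vary with $n$, and statements are for large $n$. Constants $C$, and those hidden in $\gtrsim$ and $\asymp$, depend only on $K$ and $\kappa$ unless subscripted.

## 3. Differential Privacy in Multi-layer Networks

Each node announces a preference $f_i\in[0,1]$, where $0$ means complete secrecy and $1$ means no request for privacy. As in ZXW, the pair $(i,j)$ receives the budget
$$\epsilon_{ij}=\log\frac{1+f_if_j}{1-f_if_j}.$$

**Definition 1.** A mechanism is *admissible* if it passes the entries $\mathcal A_{ijl}$, $i\le j$, through independent channels whose two output laws satisfy $e^{-\epsilon_{ij}}Q_0\le Q_1\le e^{\epsilon_{ij}}Q_0$. An infinite budget imposes no constraint.

Personalized edge flipping keeps each entry with probability $(1+f_if_j)/2$ and flips it otherwise. It is admissible, and by the following known fact (Kairouz et al., 2015) it suffices to prove lower bounds for it.

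**Lemma 1.** *The output of any admissible mechanism can be simulated from the flipped network.*

Subtracting $(1-f_if_j)/2$ from each flipped entry gives the debiased tensor $\widetilde{\mathcal A}$ of ZXW. Put $x_i=f_id_i$ and $\psi_i=x_i^2$. Direct calculation gives the mean $\widetilde{\mathcal P}_{ijl}=x_ix_j\mathcal B_{c_ic_jl}$ and
$$\mathrm{Var}(\widetilde{\mathcal A}_{ijl})=\frac{1-f_i^2f_j^2}{4}+f_i^2f_j^2\mathcal P_{ijl}(1-\mathcal P_{ijl})\le\frac{1-f_if_j}2+s.\tag{3.1}$$
The noise $\mathcal E=\widetilde{\mathcal A}-\widetilde{\mathcal P}$ has entries in $[-1,1]$.

The following quantities measure the information in one layer carried by a pair, by a node and by the whole network:
$$w_{ij}=\frac{s^2f_i^2f_j^2}{1-f_if_j+s},\qquad W_i=\sum_{j=1}^nw_{ij},\qquad\Lambda=\sum_{i=1}^nW_i .$$

## 4. Proposed Method

### 4.1 Anchors and Templates

Nodes are classified by their links to a set $H\subseteq[n]$ of *anchors*, chosen from $f$ alone. Excluding the most private nodes from $H$ keeps their noise out of other nodes' decisions. Let $\Gamma$ be a number of the same order as $\sum_j\psi_j$, and put
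$$\varphi=1-\min_{j\in H}f_j+s,\qquad\varphi_i=\max\{\varphi,\,1-f_i+s\},\qquad\lambda=s^2\Gamma^2/\varphi .$$
By (3.1), $\mathrm{Var}(\widetilde{\mathcal A}_{ijl})\le\varphi_i$ for $j\in H$.

Write $\widetilde{\mathcal A}_i$, $\widetilde{\mathcal P}_i$ and $\mathcal E_i$ for rows restricted to $j\in H$. Then $\widetilde{\mathcal P}_i=x_iT_{c_i}$, with *templates* $T_k=(x_j\mathcal B_{kc_jl})_{j\in H,\,l\in[L]}$.

Let $g=1-\min_{j\in[n]}f_j$, and call $\mathcal V_0=\{i:1-f_i\ge\kappa g>0\}$ the set of *protected* nodes. Define
$$\langle u,v\rangle_i=\sum_{j\in H,\,l}\omega_{ij}u_{jl}v_{jl},\qquad\omega_{ij}=\begin{cases}4/(1-f_i^2f_j^2),&i\in\mathcal V_0,\\1,&i\notin\mathcal V_0,\end{cases}$$
with norm $\|\cdot\|_i$. For $i\in\mathcal V_0$ we have $\kappa g\le1-f_i^2f_j^2\le4g$. Hence the weights of any one node differ by a factor of at most $4/\kappa$.

### 4.2 Informative Layers

Fix a small mesh $\eta$. For $S\subseteq H$, consider the unit-norm tensors $Q_{jj'l}=y_jy_{j'}N_{z_jz_{j'}l}$ on $H\times H\times[L]$ such that

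- $z\in[K]^H$, $N\ge0$, and $y\ge0$ vanishes outside $S$;
- $\|Q\|_\infty\le4\kappa^{-2}/(\Gamma\sqrt L)$;
- every row direction $U$ has $\|U\|_\infty\le4\kappa^{-2}/\sqrt{\Gamma L}$.

Let $\mathcal Q(S)$ be a maximal $\eta$-separated subset. Each member has at most $K$ row directions. In both algorithms below, ties and undefined steps are resolved arbitrarily.

**Algorithm 1.**

1. For $S=H$ and each $S=H\setminus\{i\}$, let $\hat Q(S)$ maximize $\langle\widetilde{\mathcal A},Q\rangle$ over $\mathcal Q(S)$.
2. Number the row directions of $\hat Q(H)$. Give each direction of $\hat Q(H\setminus\{i\})$ the number of the nearest one, obtaining $\hat U^{(i)}_1,\dots,\hat U^{(i)}_K$.
3. Output $\hat c_i=\arg\max_k\langle\widetilde{\mathcal A}_i,\hat U_k^{(i)}\rangle_i/\|\hat U_k^{(i)}\|_i$.

The *spectral version* takes $H=[n]$ and replaces Step 1 by the following polynomial-time step. Set the entries of $\widetilde{\mathcal A}$ outside $S\times S$ to zero, and let $A_l$ be its layers. Let $\Pi$ project on the $K$ leading eigenvectors of $\sum_lA_l^2$ with its diagonal deleted, and let $\mathcal R$ have layers $\Pi A_l\Pi$. For each choice of $K$ rows of $\mathcal R$, project every row on the nearest of the $K$ rays they generate. Let $\hat Q(S)$ be the resulting tensor closest to $\mathcal R$, normalized.

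### 4.3 Weak Layers

When $\lambda$ is small, the anchors cannot estimate individual layers. We then correlate each entry with all other entries of its layer, weighted by their precision. For $i,p,q\in[n]$ and $j\in H$, let
$$Z_{pql}=\frac{\widetilde{\mathcal A}_{pql}}{\sqrt{1-f_pf_q+s}},\qquad X^{(l)}_{ijpq}=\widetilde{\mathcal A}_{ijl}Z_{pql}\,I(\{i,j\}\ne\{p,q\}).$$
For $R=H$ or $R=\{i\}$, put
$$m_R=s\Big(\Gamma\Lambda\sum_{i\in R}f_i^2\Big)^{1/2},\qquad V_R=(1+\Lambda)\max_{i\in R}\varphi_i .$$
Split the layers into $\mathcal L_1$ and $\mathcal L_2$ by fair coins. For a unit-norm array $M$ with rows indexed by $R$, define
$$F_{h,R}(M)=\frac2L\sum_{l\in\mathcal L_h}\big[\langle X_R^{(l)},M\rangle\big],$$
where $X_R^{(l)}$ consists of the rows in $R$ and $[\cdot]$ clips at $\pm V_R/(\eta m_R)$.

Let $\mathcal Q'$ consist of the normalizations of the nonzero arrays
$$\big(f_if_j\sqrt{w_{pq}}\;y_iy_jy_py_q\,N_{z_iz_jz_pz_q}\big)_{i,j\in H,\ p,q\in[n]},$$
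where $z\in[K]^n$ and the entries of $y$ and $N$ are multiples of $\eta$ in $[0,1]$.

**Algorithm 2.**

1. Let $\hat U_1,\dots,\hat U_K$ be the row directions of a maximizer of $F_{1,H}$ over $\mathcal Q'$.
2. Output $\hat c_i=\arg\max_kF_{2,\{i\}}(\hat U_k)$.

## 5. Theory

Let $n_k$ be the size of community $k$, and let $\gamma_k=\sum_{c_i=k}\psi_i$.

**Assumption 1.** $\sum_i\psi_i\le\Gamma$, $\ \min_k\gamma_k\ge\kappa\Gamma$, and $\max_i\psi_i=o(\Gamma)$.

**Assumption 2.** $\|\mathcal B_{k,:,:}-t\mathcal B_{k',:,:}\|^2\ge\kappa Ls^2$ for all $k\ne k'$ and $t\in[0,1]$.

Assumption 1 follows from Assumptions 1 and 2 of ZXW. Those require $\max_i\psi_i=O(\Gamma/n)$, which excludes a small group of open users in a very private population.

Assumption 2 replaces their Assumption 4, that the smallest nonzero singular value of the mode-3 matricization of $\mathcal B$ is $\gtrsim\sqrt Ls$. If that matrix has the maximal rank $K(K+1)/2$, their condition implies ours. Indeed, $\mathcal B_{k,k,:}-t\mathcal B_{k',k,:}$ is the image of a symmetric matrix of norm at least one. For lower rank some replacement is necessary. Identical layers $\frac s2(\mathbf 1\mathbf 1^\top+\delta I)$ satisfy their condition for arbitrarily small $\delta$, although the communities then become indistinguishable.

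**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\sum_{j\in H,\,c_j=k}\psi_j\ge\kappa\Gamma/2$ for every $k$, as is the case for $H=[n]$. There are constants $\eta$ and $\lambda_0$ such that, if $L\le n/\kappa$ or $\lambda\ge\lambda_0$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Err}(\hat c,c)\le\frac Cn\sum_{i=1}^ne^{-J_i/C},\qquad J_i=\frac{Ls^2\Gamma\psi_i}{\varphi_i}.\tag{5.1}$$

The main theorem of ZXW states that $\mathrm{Err}=O_p(r_n)$, where
$$r_n=\Big(\sum_kv_k\Big)^{1/2}\frac{\sqrt{(g+4s)\log n}}{\sqrt{nL}\,s\bar\psi},\qquad v_k=\frac{\gamma_k}{n_k^2}\sum_{c_i=k}\frac1{\psi_i},\qquad\bar\psi=\frac1n\sum_i\psi_i .$$
Take $H=[n]$ and $\Gamma=n\bar\psi$. Since $\sum_kv_k\ge\kappa\bar\psi n^{-1}\sum_i\psi_i^{-1}$, the crude inequality $e^{-x}\le1/x$ already bounds (5.1) by $Cr_n^2/\log n$. For a common budget $\epsilon\le1$ and $d_i\asymp1$, their rate $\{\log n/(nLs^2\epsilon^2)\}^{1/2}$ improves to $\exp(-nLs^2\epsilon^2/C)$.

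The next result removes the restriction on $L$ and gives the minimax rate.

**Assumption 3.** $\Gamma=\sum_jf_j^2$, $\ \min_id_i\ge\kappa$, and $\sum_{c_i=k,\,c_j=k'}w_{ij}\ge\kappa\Lambda$ for all $k,k'$.

The last condition asks every pair of communities to carry a share of the information. The upper bound uses it only when $\lambda<\lambda_0$. Let $\mathfrak R$ be the infimum, over admissible mechanisms and estimators, of the supremum of $\mathbb E\,\mathrm{Err}$ over all $(c,d,\mathcal B)$ satisfying Assumptions 1–3.

**Theorem 2.** *Let $\kappa$ be small enough in terms of $K$. Suppose that $\max_if_i^2=o(\sum_jf_j^2)$ and $\max_iW_i=o(\Lambda)$. Then, for any $L$ and $s$,*
$$\frac1{Cn}\sum_{i=1}^ne^{-CJ_i^*}\le\mathfrak R\le\frac Cn\sum_{i=1}^ne^{-J_i^*/C},\qquad J_i^*=LW_i\min\{1,\Lambda\}.$$
*The upper bound is attained by personalized flipping, with $H$ omitting the $\lfloor\kappa n/2\rfloor$ most private nodes. One uses Algorithm 1 if $\lambda\ge\lambda_0$ and Algorithm 2 otherwise.*

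Here $LW_i$ is the information about node $i$ when the layers are known, and $\min\{1,\Lambda\}$ is the cost of learning them. Evaluating these quantities gives the following corollary.

**Corollary 1.** *Under the conditions of Theorem 2, $\mathfrak R\to0$ if and only if $J_i^*\to\infty$ uniformly outside a set of $o(n)$ nodes. In particular:*

*(1) For a common budget $\epsilon\le1$, $\mathfrak R\to0$ if and only if $s\epsilon\gg(nL)^{-1/2}+(n^3L)^{-1/4}$.*

*(2) Let $m$ nodes have $f_i=1$, where $1\ll m\le n/2$, and let the others have $f_i=\alpha_n\le1/2$. Then $\mathfrak R\to0$ if and only if*
$$Ls^2\alpha_n^2\,(m+n\alpha_n^2)\,\min\{1,\ m^2s+n^2s^2\alpha_n^4\}\to\infty .$$

Public users thus help in two ways. They serve as anchors, and the links among them reveal the layers. For example, let $s=n^{-3/2}$ and $f_i\equiv1/2$. Consistency then requires $L\gg n^3$. If only $n^{3/4}$ users become public, $L\gg n^2$ suffices.

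The example without public users also shows that the theorem of ZXW cannot hold for all $L$. At $L=n^{5/2}$ we have $r_n\to0$ but $J_i^*\to0$. For $K=2$, the instances in our lower bound consist of two linearly independent layer types, each occurring at least $L/3$ times with probability tending to one. They therefore satisfy all four assumptions of ZXW.

We now turn to the exact constant, with $H=[n]$. For $i\in\mathcal V_0$, let $\theta_i$ be the smallest angle between two templates in the inner product $\langle\cdot,\cdot\rangle_i$, and put
$$I_i=2\sin^2(\theta_i/2)\sum_{j,l}\sinh^2(\epsilon_{ij}/2)\,\mathcal P_{ijl}^2 .$$
Define a neighborhood $\mathcal N_\alpha$ of $(c,d,\mathcal B)$ as follows. Choose $\mathcal S\subseteq\mathcal V_0$ with $\sum_{i\in\mathcal S}(1/n+\psi_i/\Gamma)\le\alpha$. Give each $i\in\mathcal S$ any label $k$, together with the degree $d_i\|T_{c_i}\|_i/\|T_k\|_i$, which preserves its signal strength.

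**Theorem 3.** *Let Assumptions 1 and 2 hold, with $s=o(g)$, $\lambda\to\infty$ and $L\lambda/n\to\infty$. Fix $\delta\in(0,1)$, and let $\eta$ and $\alpha$ be sufficiently small constants.*

*(1) For Algorithm 1 there is a random permutation $\pi$ such that, for every $i\in\mathcal V_0$,*
$$P(\pi(\hat c_i)\ne c_i)\le Ce^{-(1-\delta)I_i}.$$
*This holds uniformly over $\mathcal N_\alpha$, with $I_i$ evaluated at $(c,d,\mathcal B)$.*

*(2) If $\min_kn_k\ge\kappa n$, every admissible mechanism and every estimator satisfy*
$$\sup_{\mathcal N_\alpha}\mathbb E\,\mathrm{Err}\ge\frac1{C_{\delta,\alpha}\,n}\sum_{i\in\mathcal V_0}e^{-(1+\delta)I_i}.$$

Any node with $f_i\le1-\kappa$ is protected, whatever the others choose. When all nodes are protected, the two parts determine the local minimax exponent. For two equal communities with $d_i\equiv1$, a common budget $\epsilon$, and within- and between-community probabilities $a_l$ and $b_l$, it equals $\frac n2\sinh^2(\epsilon/2)\sum_l(a_l-b_l)^2$.

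Algorithms 1 and 2 use exhaustive search. Lei et al. (2024) give evidence that polynomial-time methods cannot reach the statistical threshold for large $L$, even without privacy. Under a stronger signal condition the search can be avoided.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $g\ge\kappa$ and $Ls^2\Gamma^2\gg n\sqrt L+L$. Then the spectral version of Algorithm 1 satisfies (5.1). If also $s\to0$ and $\mathcal V_0=[n]$, its expected error is at most $Cn^{-1}\sum_ie^{-(1-\delta)I_i}$ for each fixed $\delta\in(0,1)$.*

This version needs neither $s$ nor $\Gamma$. For $L\le\log^2n$, its signal condition follows from the sparsity assumption of ZXW.

## 6. Conclusions

Under personalized flipping, each node contributes to the minimax error a term exponential in its own information, discounted by the network's ability to learn a layer. No admissible mechanism does better. Several limitations remain. The number of communities is fixed. Algorithm 1 needs the order of $\sum_i\psi_i$, and Algorithm 2 needs the bound $s$. The exact constant is not determined here for weak layers, or when privacy noise does not dominate sampling noise.

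## Appendix

We use Bernstein's inequality in the following form. A sum of independent centered variables bounded by $b$, with total variance at most $v$, exceeds $t$ with probability at most $\exp\{-t^2/(2v+2bt/3)\}$. Until a mesh $\eta$ is fixed, only constants written $C_\eta$ depend on it.

### A.1 Lemmas

**Proof of Lemma 1.** For $0<\epsilon<\infty$ and $y\in\{0,1\}$, the measure $R_y=(e^\epsilon Q_y-Q_{1-y})/(e^\epsilon-1)$ is a probability law, and $Q_y=(e^\epsilon R_y+R_{1-y})/(e^\epsilon+1)$. So it suffices to draw from $R_y$ when the flipped entry is $y$. The cases $\epsilon=0$ and $\epsilon=\infty$ are immediate. ∎

**Lemma 2.** *Let $H$ be as in Theorem 1, and let $\Xi$ have rows $x_jT_{c_j}$, $j\in H$, for any arrays $T_k$ satisfying*
$$\|T_k\|\le b,\qquad\|T_k-tT_{k'}\|\gtrsim b\qquad(k\ne k',\ 0\le t\le1)\tag{A.1}$$
*with some $b>0$. Then the directions $U_k=T_k/\|T_k\|$ are at distance $\gtrsim1$ from one another. Suppose that $Q$ has at most $K$ row directions and $\|Q-\Xi/\|\Xi\|\|\le\beta$, with $\beta$ small enough. Then $Q$ has exactly $K$ directions, one within $C\beta$ of each $U_k$.*

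**Proof.** If $\|T_k\|\le\|T_{k'}\|$, take $t=\|T_k\|/\|T_{k'}\|$ in (A.1) to get the separation. Taking $t=0$ shows that each community carries a share $\gtrsim1$ of $\|\Xi\|^2$. So each community contains a nonzero row of $\Xi/\|\Xi\|$ that $Q$ approximates with relative error at most $C\beta$. That row of $Q$ has direction within $2C\beta$ of $U_k$. These $K$ directions are distinct for small $\beta$. ∎

We combine Lemma 2 with the following observation.

(∗) Suppose that a list of unit arrays has a member within $C\eta$ of $\Xi/\|\Xi\|$, and that $|F(Q)-\langle\Xi,Q\rangle|\le C\eta\|\Xi\|$ on the list. Then any maximizer of $F$ has inner product at least $1-C'\eta$ with $\Xi/\|\Xi\|$, and so lies within $C''\sqrt\eta$ of it.

**Lemma 3.** *Let labelings $c^\tau$, $\tau\in\{0,1\}^{\mathcal S}$, agree outside $\mathcal S$, with $\tau_i$ selecting one of two distinct labels for node $i$. Suppose that every community has at least $|\mathcal S|$ nodes outside $\mathcal S$. If the data have law $P_\tau$ and $\tau$ is uniform, every estimator satisfies*
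$$\mathbb E\,\mathrm{Err}(\hat c,c^\tau)\ge\frac1{4n}\sum_{i\in\mathcal S}\min_\tau\sum\min\{P_\tau,P_{\tau\oplus i}\},$$
*where $\tau\oplus i$ is $\tau$ with coordinate $i$ changed.*

**Proof.** Between two members of the family, a nonidentity permutation creates at least $|\mathcal S|$ mismatches. So $n\,\mathrm{Err}(c^\tau,c^{\tau'})$ is the Hamming distance between $\tau$ and $\tau'$. Let $\hat\tau$ minimize $\mathrm{Err}(\hat c,c^{\hat\tau})$. By the triangle inequality, $\sum_iI(\hat\tau_i\ne\tau_i)\le2n\,\mathrm{Err}(\hat c,c^\tau)$. Given the other coordinates of $\tau$, the probability that $\hat\tau_i\ne\tau_i$ is at least $\frac12\sum\min\{P_\tau,P_{\tau\oplus i}\}$. ∎

### A.2 Proof of Theorem 1

We have $\sum_iJ_i\le L\lambda$. If $L\lambda\le\lambda_0n/\kappa$, Jensen's inequality makes the right side of (5.1) at least one for large $C$. We may therefore assume that $\lambda\ge\lambda_0$ and $L\lambda\ge\lambda_0n$.

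*Step 1: the templates.* For $S=H$ or $S=H\setminus\{i\}$, let $\widetilde{\mathcal P}^S$ be $\widetilde{\mathcal P}$ with the entries outside $S\times S$ set to zero. Put $r=s\Gamma\sqrt L$. Each community has $\psi$-mass at least $\kappa\Gamma/4$ in $S$. By Assumption 2, the templates, even when restricted to $S$, satisfy
$$\|T_k-tT_{k'}\|^2\ge\kappa^2\Gamma Ls^2/4 .$$
Hence (A.1) holds with $b=s\sqrt{\Gamma L}$, and $\kappa^{3/2}r/4\le\|\widetilde{\mathcal P}^S\|\le r$. The entries of $T_k$ and $\widetilde{\mathcal P}$ are at most $s$. So $\widetilde{\mathcal P}^S/\|\widetilde{\mathcal P}^S\|$ meets the constraints of Section 4.2 and lies within $\eta$ of $\mathcal Q(S)$. Also $\|\widetilde{\mathcal P}^S-\widetilde{\mathcal P}^H\|=o(r)$ by Assumption 1.

For fixed $z$, the layers of a candidate can be written as $YN_l'Y^\top$. Here column $k$ of $Y$ is the normalized restriction of $y$ to $\{j:z_j=k\}$, or zero, and $\sum_l\|N_l'\|^2=1$. The pair $(Y,N')$ has at most $n+K^2L$ free coordinates. It lies in a ball of radius $\sqrt{K+1}$, on which the parametrization is $C$-Lipschitz. A volume bound gives $\log|\mathcal Q(S)|\le C_\eta(n+L)$.

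For fixed $Q$, the sum $\langle\mathcal E,Q\rangle$ has variance at most $2\varphi$ and summands bounded by $Cs/r$. Since $s\le\varphi$ and $r^2/\varphi=L\lambda$,
$$P\Big(\max_{Q\in\mathcal Q(S)}|\langle\mathcal E,Q\rangle|>\eta r\Big)\le2e^{C_\eta(n+L)-L\lambda/C_\eta}\le2e^{-L\lambda/(2C_\eta)},\tag{A.2}$$
once $\lambda_0$ is large in terms of $\eta$. Outside this event, (∗) and Lemma 2 show that $\hat Q(S)$ has one direction within $C\sqrt\eta$ of each $U_k$. Call such a fit *good*.

Let $\pi$ match the numbering of $\hat Q(H)$ to the true one when that fit is good. If $\hat Q(H\setminus\{i\})$ is also good, Step 2 of the algorithm gives it the same numbering.

*Step 2: one node.* The fit $\hat Q(H\setminus\{i\})$ is independent of $\widetilde{\mathcal A}_i$. Condition on it, suppose it is good, and index its directions by the true communities. Let $u_k$ and $\hat u_k$ be the true and fitted directions, normalized in $\|\cdot\|_i$. Put
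$$\bar\omega=\max_j\omega_{ij},\qquad\sigma_i=\|\widetilde{\mathcal P}_i\|_i,\qquad\nu_i=\max_{j\in H,\,l}\omega_{ij}\mathrm{Var}(\widetilde{\mathcal A}_{ijl}).$$
The weights are comparable, so
$$\|\hat u_k-u_k\|_i\le C\sqrt\eta,\qquad\|\hat u_k\|_\infty\le C(\bar\omega\Gamma L)^{-1/2},\qquad\sigma_i^2\asymp\bar\omega\psi_iLs^2\Gamma .$$

Fix $k\ne c_i$ and let $D=\|u_{c_i}-u_k\|_i$. Then $D\gtrsim1$, because (A.1) also holds in $\|\cdot\|_i$. The algorithm can prefer $k$ only if $\langle\widetilde{\mathcal A}_i,\hat u_{c_i}-\hat u_k\rangle_i\le0$. This sum has mean at least $\sigma_i(D^2/2-C\sqrt\eta)$ and variance at most $\nu_i(D+C\sqrt\eta)^2$. Its centered summands are bounded by $C\{\bar\omega/(\Gamma L)\}^{1/2}$. So the probability of preferring $k$ is at most
$$\exp\left\{-\frac{\sigma_i^2(D^2/2-C\sqrt\eta)^2}{2\nu_i(D+C\sqrt\eta)^2+C\bar\omega s}\right\}.\tag{A.3}$$
Now fix $\eta$ small. As $\nu_i\le\bar\omega\varphi_i$ and $s\le\varphi_i$, (A.3) is at most $e^{-J_i/C}$. Sum over $k$, add (A.2) for the two fits, and use $J_i\le L\lambda$. This gives $P(\pi(\hat c_i)\ne c_i)\le Ce^{-J_i/C}$. Averaging over $i$ proves (5.1). ∎

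### A.3 Proof of Theorem 2: Upper Bound

The omitted nodes have $\sum f_j^2\le\kappa\Gamma/2$, so $H$ satisfies the condition of Theorem 1. It suffices to prove the bound with $J_i^*$ replaced by
$$J_i'=Ls^2\Gamma f_i^2\min\{1,\Lambda\}/\varphi_i .$$
Indeed, $J_i'$ is nondecreasing in $f_i$. So the average of $e^{-J_i'/C}$ over all nodes is at most its average over the $\lfloor\kappa n/2\rfloor$ omitted nodes. For an omitted node, $\varphi_i=1-f_i+s\le1-f_if_j+s$ for all $j$, and hence $J_i'\ge J_i^*$.

If $\lambda\ge\lambda_0$, Theorem 1 applies and $J_i\ge\kappa^2J_i'$. Assume from now on that $\lambda<\lambda_0$. The constant $\lambda_0$ is fixed, and $\eta$ denotes the mesh of Algorithm 2.

*Step 1: the population array.* Let
$$\zeta_{pql}=\mathbb EZ_{pql}=\sqrt{w_{pq}}\,d_pd_q\mathcal B_{c_pc_ql}/s,\qquad G_{aba'b'}=\frac1{Ls^2}\sum_l\mathcal B_{abl}\mathcal B_{a'b'l}\in[0,1],$$
and define
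$$\Xi_{ijpq}=\frac1L\sum_l\widetilde{\mathcal P}_{ijl}\zeta_{pql}=s\,f_if_j\sqrt{w_{pq}}\;d_id_jd_pd_q\,G_{c_ic_jc_pc_q}.\tag{A.4}$$
Its rows have the form $x_iT'_{c_i}$, with $\|T_k'\|\le s\sqrt{\Gamma\Lambda}$.

Fix $k\ne k'$ and $t\in[0,1]$, and let $h_a=\mathcal B_{k,a,:}-t\mathcal B_{k',a,:}$. Since $\|h_a\|^2=\langle h_a,\mathcal B_{k,a,:}\rangle-t\langle h_a,\mathcal B_{k',a,:}\rangle$, we have $\|h_a\|^4\le2\sum_{b,b'}\langle h_a,\mathcal B_{b,b',:}\rangle^2$. Assumptions 1–3 give
$$\|T_k'-tT_{k'}'\|^2\gtrsim\frac{\Gamma\Lambda}{L^2s^2}\sum_{a,b,b'}\langle h_a,\mathcal B_{b,b',:}\rangle^2\gtrsim\frac{\Gamma\Lambda}{L^2s^2}\Big(\sum_a\|h_a\|^2\Big)^2\gtrsim s^2\Gamma\Lambda .$$
Thus (A.1) holds for the $T_k'$, and $\|\Xi_R\|\asymp m_R$ for $R=H$ and $R=\{i\}$. Rounding $d$ and $G$ in (A.4) gives a member of $\mathcal Q'$ within $C\eta$ of $\Xi_H/\|\Xi_H\|$. Moreover $\log|\mathcal Q'|\le C_\eta n$.

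*Step 2: concentration.* Call the split *balanced* if, for each half, twice its contribution to $G$ is within $\eta$ of $G$ entrywise. By Hoeffding's inequality this fails with probability at most $Ce^{-L/C_\eta}$. Condition on a balanced split. We claim that, for each fixed unit array $M$,
$$P\big(|F_{h,R}(M)-\langle\Xi_R,M\rangle|>C\eta m_R\big)\le2\exp\{-Lm_R^2/(C_\eta V_R)\}.\tag{A.5}$$

Write $\varphi_R=\max_{i\in R}\varphi_i$, and let $P_l$ be layer $l$ of $\widetilde{\mathcal P}$ restricted to $R\times H$. Then
$$\|P_l\|^2\le m_R^2/\Lambda\le\lambda_0\varphi_R,\qquad\sum_{p,q}\zeta_{pql}^2\le\Lambda,\qquad\mathrm{Var}(Z_{pql})\le1 .$$
Expand both factors of $X^{(l)}$ into mean plus noise, which splits $\langle X_R^{(l)},M\rangle$ into four terms.

- The constant term has square at most $\|P_l\|^2\Lambda$.
- The two linear terms have variances at most $2\varphi_R\Lambda$ and $2\|P_l\|^2$.
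- The quadratic term contains only products of two distinct independent noise entries. Different products are orthogonal and each occurs at most eight times, so its variance is at most $8\varphi_R$.

Hence $\mathbb E\langle X_R^{(l)},M\rangle^2\le CV_R$.

There are three sources of bias. Clipping changes each mean by at most the second moment divided by the clipping level, which is at most $C\eta m_R$. Deleting the terms with $\{i,j\}=\{p,q\}$ changes it by at most $\sqrt2\|P_l\|\max_{p,q}\sqrt{w_{pq}}=o(m_R)$. By (A.4), using only one half of the layers contributes at most $\eta m_R$. Bernstein's inequality across layers, with deviation $\eta Lm_R$, variance $CLV_R$ and bound $2V_R/(\eta m_R)$, now proves (A.5).

*Step 3: classification.* Put $\mathcal J=L\lambda\min\{1,\Lambda\}$. Then $\sum_iJ_i'\le\mathcal J\le\lambda_0L$, and
$$Lm_H^2/V_H\asymp\mathcal J,\qquad Lm_{\{i\}}^2/V_{\{i\}}\asymp J_i' .$$
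As in A.2, we may assume that $\mathcal J/n$ exceeds any given constant. Apply (A.5) to all of $\mathcal Q'$, and then (∗) and Lemma 2. With probability at least $1-Ce^{-\mathcal J/C_\eta}$, the split is balanced and, after renumbering, each $\hat U_k$ is within $C\sqrt\eta$ of the direction of $T'_k$.

On this event, for small $\eta$, the score $\langle\Xi_{\{i\}},\hat U_k\rangle$ at $k=c_i$ exceeds every other score by $\gtrsim m_{\{i\}}$. Given the split, the $\hat U_k$ are independent of the layers in $\mathcal L_2$. Fix $\eta$ small and apply (A.5) with $R=\{i\}$. In total, node $i$ is misclassified with probability at most $Ce^{-J_i'/C}$. ∎

### A.4 Proof of Theorem 2: Lower Bound

*Step 1: the labels.* Take $d_i\equiv1$, and order the nodes so that $f_1\ge\dots\ge f_n$. Since $w_{ii}\le w_{i,i-1}$ for $i\ge2$ and $w_{11}=o(\Lambda)$, we have $\sum_{i\ne j}w_{ij}\ge(2/3-o(1))\Lambda$.

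Draw independent uniform labels. Changing label $i$ changes $n_k$, $\gamma_k$ and the block sums in Assumption 3 by at most $1$, $f_i^2$ and $2W_i$, respectively. By the Efron–Stein inequality, their variances are $o(n^2)$, $o(\Gamma^2)$ and $o(\Lambda^2)$. So some labeling has all $n_k\ge n/(2K)$, all $\gamma_k\ge\Gamma/(2K)$, and all block sums at least $\Lambda/(2K^2)$.

Let $\mathcal S$ consist of the last $\lfloor n/(8K^2)\rfloor$ nodes, which have the smallest $f_i$ and $W_i$. Let their labels range over $\{1,2\}$. This changes each $\gamma_k$ by at most $\Gamma/(8K^2)$ and each block sum by at most $\Lambda/(4K^2)$. Assumptions 1 and 3 therefore hold throughout the family when $\kappa$ is small.

*Step 2: the layers.* Let $M$ be the $K\times K$ identity matrix, modified by $M_{12}=M_{21}=-1$. With independent uniform signs $\xi_l$, set
$$\mathcal B_{:,:,l}=\frac s4\Big(\mathbf 1\mathbf 1^\top+\frac{\xi_l}2M\Big).$$
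For either sign, no two rows are proportional. So Assumption 2 holds for every sign sequence when $\kappa$ is small.

The two possible means $\mu_\pm$ of a flipped entry $(i,j,l)$ lie in $[(1-f_if_j+s)/10,\ 1/2]$ and differ by at most $f_if_js/4$. Their affinity is at least $1/2$, so
$$-\log\rho\le2(1-\rho)\le\frac{(\mu_+-\mu_-)^2}{2\min\mu_\pm}\le Cw_{ij}.\tag{A.6}$$

*Step 3: one label.* Fix $i\in\mathcal S$, all other labels, and one layer with sign $\xi$. Row 2 of $M$ is minus row 1. So the entries $(i,j)$, $j\ne i$, have a law $Q_\xi$ if $c_i=1$ and $Q_{-\xi}$ if $c_i=2$. The remaining entries, including the loop at $i$, have a law $R_\xi$ that does not depend on $c_i$.

Let $u$ be the posterior mean of $\xi$ given the remaining entries, and let $\chi=\mathbb Eu^2$. Then $\rho(R_+,R_-)=\mathbb E\sqrt{1-u^2}\le\sqrt{1-\chi}$, so (A.6) gives $\chi\le\min\{1,C\Lambda\}$.

Given the remaining entries, the two laws of row $i$ are $\frac{1\pm u}2Q_++\frac{1\mp u}2Q_-$. Their pointwise product is
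$$(1-u^2)\Big(\frac{Q_++Q_-}2\Big)^2+u^2Q_+Q_- .$$
By concavity of the square root, the affinity between the two laws of the whole layer is at least
$$1-\chi+\chi\rho(Q_+,Q_-)\ge\rho(Q_+,Q_-)^\chi\ge e^{-CW_i\min\{1,\Lambda\}}.$$

The layers remain independent after averaging over the signs, so $\rho(P_\tau,P_{\tau\oplus i})\ge e^{-CJ_i^*}$. By Cauchy–Schwarz, $\sum\min\{P,Q\}\ge\rho(P,Q)^2/2$. Lemmas 1 and 3 give $\mathfrak R\ge(8n)^{-1}\sum_{i\in\mathcal S}e^{-CJ_i^*}$. The set $\mathcal S$ contains a constant fraction of the nodes, namely those with the smallest $J_i^*$, and the claim follows. ∎

### A.5 Proof of Theorem 3

Use the notation of A.2. For $i\in\mathcal V_0$, let $D_i=2\sin(\theta_i/2)$ be the smallest distance between the $u_k$. Since $f_if_j=\tanh(\epsilon_{ij}/2)$, we have $I_i=\sigma_i^2D_i^2/8$.

*Part (1).* As $s=o(g)$, we have $\bar\omega s=o(1)$, and (3.1) gives $\nu_i=1+o(1)$. The exponent in (A.3) is therefore at least $(1-C\sqrt\eta-o(1))I_i$. The bound (A.2) holds for every fixed $\eta$, because $L\lambda\gg n+L$. It is at most $2e^{-I_i}$, because $I_i\le CL\lambda\psi_i/\Gamma=o(L\lambda)$. This proves the claim at $(c,d,\mathcal B)$.

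On $\mathcal N_\alpha$, the degrees in $\mathcal S$ change by bounded factors. So each template changes by a relative amount $O(\sqrt\alpha)$, and each $I_i$ by a factor $1+O(\sqrt\alpha)$. After $d$, $\mathcal B$, $s$ and $\Gamma$ are rescaled by fixed constants, Assumptions 1 and 2 hold on all of $\mathcal N_\alpha$ with $\kappa/4$ in place of $\kappa$. Running the algorithm with these inputs gives the uniform statement.

*Part (2).* The numbers $1/n+\psi_i/\Gamma$ are $o(1)$ and sum to at most 2. So $\mathcal V_0$ can be partitioned into at most $4/\alpha+1$ sets allowed in the definition of $\mathcal N_\alpha$. Let $\mathcal S$ be the one with the largest value of $\sum e^{-(1+\delta)I_i}$. Let each $i\in\mathcal S$ take one of two labels $k,k'$ attaining $\theta_i$, with the prescribed degree. For $\alpha\le\kappa/2$, Lemma 3 applies.

The laws $P_\tau$ and $P_{\tau\oplus i}$ differ only in row $i$. Let $\mu$ and $\mu'$ be the means of that row. In columns outside $\mathcal S$ we have $\mu-\mu'=\pm\sigma_i(u_k-u_{k'})$. The columns in $\mathcal S$ contribute at most $C\alpha\sigma_i^2$ to $\|\mu-\mu'\|_i^2$. Hence
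$$I':=\|\mu-\mu'\|_i^2/8\le(1+C\alpha)I_i .$$

Consider one entry, with logits $\vartheta\pm\Delta/2$ under the two laws, and let $\beta(\vartheta)=\log(1+e^\vartheta)$. Both means equal $(1+o(1))(1-f_if_j)/2$. So $\Delta=o(1)$, and between the two logits we have $\beta''=(1+o(1))/\omega_{ij}$ and $|\beta'''|\le\beta''$, uniformly over entries. Taylor expansion gives
$$-\log\rho=(1+o(1))\frac{\Delta^2}{8\omega_{ij}}=(1+o(1))\frac{\omega_{ij}(\mu_{jl}-\mu'_{jl})^2}8 .$$
Under the Bernoulli law with logit $\vartheta$, the log-likelihood ratio of this entry has mean $O(|\Delta|^3/\omega_{ij})$ and variance $O(\Delta^2/\omega_{ij})$.

Let $\ell=\log(P_\tau/P_{\tau\oplus i})$, and let $\mathbb E_*$ denote expectation under the product law proportional to $\sqrt{P_\tau P_{\tau\oplus i}}$. Summing over entries gives $\mathbb E_*|\ell|\le o(I')+C\sqrt{I'}$. By Jensen's inequality,
$$\sum\min\{P_\tau,P_{\tau\oplus i}\}=\rho(P_\tau,P_{\tau\oplus i})\,\mathbb E_*e^{-|\ell|/2}\ge e^{-(1+o(1))I'-C\sqrt{I'}}\ge C_\delta^{-1}e^{-(1+\delta)I_i}$$
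for small $\alpha$. Lemmas 1 and 3 complete the proof. ∎

### A.6 Proof of Proposition 1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent centered entries in $[-1,1]$, then $\xi^\top M\xi$ deviates from its mean by more than $t$ with probability at most $2\exp\{-C^{-1}\min(t^2/\|M\|^2,\ t/\|M\|_{\rm op})\}$.

Fix $S$ and a small $\eta$. Write $A_l=P_l+E_l$, where $P_l$ is layer $l$ of $\widetilde{\mathcal P}^S$, and let $\hat G$ be $\sum_lA_l^2$ with its diagonal deleted. For a unit vector $v$, let $O$ be $vv^\top$ with its diagonal deleted, so that $v^\top\hat Gv=\sum_l\mathrm{tr}(A_lOA_l)$. This has three parts.

- The constant part differs from $v^\top\sum_lP_l^2v$ by at most $\max_j\|\widetilde{\mathcal P}_j\|^2=o(r^2)$.
- The linear part has coefficients of norm at most $Cr$.
- The quadratic part has mean zero. Its matrix has operator norm at most $2$ and squared Frobenius norm at most $4nL$.

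Put $q=\min\{r^2,\ r^4/(nL)\}$, so that $q\gg n$. The Hoeffding and Hanson–Wright inequalities, with a net of the sphere, give $\|\hat G-\sum_lP_l^2\|_{\rm op}\le\eta r^2$ outside probability $Ce^{-q/C_\eta}$. As $r^2\gg n+L$, Hoeffding's inequality with nets of three spheres gives $\sum_l(u^\top E_lv)^2\le\eta r^2$ for all unit $u,v$, outside the same probability.

On these events $\sum_l\|(I-\Pi)P_l\|^2\le2K\eta r^2$, because $\sum_lP_l^2$ has rank at most $K$. Also $\sum_l\|\Pi E_l\Pi\|^2\le K^2\eta r^2$. Thus $\|\mathcal R-\widetilde{\mathcal P}\|\le C\sqrt\eta\,r$. As in Lemma 2, $\mathcal R$ has a row direction within $C\sqrt\eta$ of each $U_k$. Projecting on those $K$ rays moves $\mathcal R$ by at most $C\sqrt\eta\,r$, and the best choice of rays moves it no further. By Lemma 2, $\hat Q(S)$ is good.

Step 2 of A.2 needs one change, since $\|\hat u_k\|_\infty$ is no longer controlled. Split the noise into $\langle\mathcal E_i,u_{c_i}-u_k\rangle_i$ and a remainder. The weights are bounded because $g\ge\kappa$. By Hoeffding's inequality, the remainder exceeds $\eta^{1/4}\sigma_i$ in absolute value with probability at most $2\exp\{-\sigma_i^2/(C\sqrt\eta)\}$. Bernstein's inequality for the first term gives (A.3) with $\eta^{1/4}$ in place of $\sqrt\eta$.

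The exponents in A.2 and A.5 follow for small $\eta$. By Jensen's inequality, both claimed bounds are at least $e^{-Cr^2/n}$. They absorb the failure probability $Ce^{-q/C_\eta}$, because $q\gg r^2/n$. ∎
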